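# Superlinear Order versus Global Stability in Distributed Optimization without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies second-order algorithms that, like the DOBOC algorithm of Xu, Guo, Lu and Zhang, pass from gradient steps to Newton steps without testing their progress. The superlinear rate of DOBOC was derived under the hypothesis that its iterates converge. We show that this hypothesis holds for every problem exactly when the condition number $\kappa$ of the local objectives is at most 2. We then ask how fast any such algorithm can be if it must be globally stable. We consider all feedback laws with bounded continuous gains, arbitrary memory, and no knowledge of the Lipschitz constant of the Hessian. The best worst-case order of a stable law is $1+\Theta(1/\sqrt\kappa)$, and no law of order 2 has a better global factor than the undamped Newton method. Both statements follow from one inequality between local order and global growth, which a distributed algorithm matches up to constants. Finally, a local saturation with discontinuous gain gives global linear and local quadratic convergence for every $\kappa$.

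## I. INTRODUCTION

A connected network of $n$ agents has to solve
$$\min_{y\in\mathbb R^p}\ \sum_{i=1}^n f_i(y),\tag{1}$$
where agent $i$ knows only $f_i$ and exchanges messages only with its neighbors.

Newton's method is usually globalized by a line search, which is expensive in a network. Network Newton [2] and Newton tracking [3] avoid it and converge linearly. DAN [4] is globally convergent and locally quadratic, but it uses the Lipschitz constant $L$ of the Hessians and finite-time consensus. DINAS [5] does not need $L$, but tests every step against a network-wide gradient norm. The analysis of DisGrem [6] uses a bound on $L$ and assumes bounded iterates.

The DOBOC algorithm [1], which builds on [7], takes another route. It is derived from an optimal control problem, and its inner loop lengthens with the iteration counter, so it needs neither $L$ nor a test. However, its superlinear rate is obtained by assuming convergence and linearizing at the solution. The recent damped and Hessian-free versions [8] are also analyzed locally.

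This raises a question: *can an algorithm that never tests its progress be both globally stable and superlinear, and with what order?* Existing lower bounds do not decide this. The $\sqrt\kappa\log(1/\epsilon)$ bound in [9] needs high dimension and places no bound on $L$. In [10], where $L$ is bounded, the term $\log\log(1/\epsilon)$ carries no factor of $\kappa$. The bounds for oblivious methods in [11] concern first-order algorithms. To our knowledge, no earlier bound relates the local order of a second-order method to its global stability.

We establish such a relation on every network and in every dimension. Suppose that the number of correct digits doubles every $N<\sqrt{\kappa-1}$ iterations near the solution. Then the global worst-case error is multiplied, asymptotically, by at least a constant times $\kappa/N^2$ every $N$ iterations. A periodic variant of DOBOC attains this bound. Stable laws therefore need $\Theta(\sqrt\kappa\log\log(1/\epsilon))$ iterations even from an excellent initial point. We also show that a discontinuous gain removes the obstruction. The resulting algorithm needs no value of $L$, no trial steps, and no network-wide computation within an iteration.

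Section II makes the question precise. Section III describes the two algorithms. Section IV proves the upper and lower bounds, and Section V concludes.

**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm. $\|\cdot\|_\infty$ is the largest absolute entry of a vector, or the induced matrix norm. For $x=(x^1,\dots,x^n)$ we put $\|x\|_{\max}=\max_i\|x^i\|$. The all-ones vector is $\mathbf 1$. Scalar functions act on vectors entrywise.

## II. PROBLEM FORMULATION

The network is an undirected connected graph with neighbor sets $\mathcal N_i$. Its weight matrix $W$ is symmetric, doubly stochastic and compatible with the graph. Put $d=np$ and $Q=(I-W\otimes I)/\lambda$, where $\lambda>0$. As in [1], [2], we work with the penalized form of (1),
$$\min_{x\in\mathbb R^d}F(x)=\sum_{i=1}^nf_i(x^i)+\tfrac12x^TQx.\tag{2}$$

**Assumption 1.** Each $f_i$ is twice continuously differentiable and $mI\preceq\nabla^2f_i\preceq MI$, where $0<m<M$.

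**Assumption 2.** Each $\nabla^2f_i$ is $L$-Lipschitz.

Let $\kappa=M/m$ and $a=M+2(1-\min_iw_{ii})/\lambda$. By Gershgorin's theorem,
$$mI\preceq mI+Q\preceq\nabla^2F\preceq MI+Q\preceq aI.\tag{3}$$
We write $x_*$ for the minimizer of $F$ and $e_k=x_k-x_*$.

If $A-Q$ is block diagonal, each step of the recursion $\hat g_0=\eta g$, $\hat g_l=\eta g+(I-\eta A)\hat g_{l-1}$ takes one exchange between neighbors. It produces $\hat g_{K-1}=\Pi_K(A)g$, where
$$\Pi_K(A)=\eta\sum_{l=0}^{K-1}(I-\eta A)^l=\big[I-(I-\eta A)^K\big]A^{-1}.$$
DOBOC with depths $K_k$ is
$$x_{k+1}=x_k-\Pi_{K_k}\big(\nabla^2F(x_k)\big)\nabla F(x_k).\tag{4}$$
The algorithm of [1] has $K_k=k+1$, and DOBOC-$K$ has $K_k=K$.

Following [1], we regard an algorithm as a control law for $x_{k+1}=x_k+u_k$. We call the law **regular** if
$$u_k=-\sum_{j=0}^kP_{k,j}\nabla F(x_j),\qquad\|P_{k,j}\|\le G,\tag{5}$$
for some constant $G$, where the matrix gains $P_{k,j}$ are continuous functions of the record
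$$\big(x_t,\ F(x_t),\ \nabla F(x_t),\ \nabla^2F(x_t)\big)_{t\le k}.$$
The law may be centralized and may depend on $W,\lambda,p,m,M$, which are fixed throughout. It is not given $L$.

An *instance* consists of objectives satisfying Assumptions 1 and 2 for some $L$, together with a point $x_0\ne x_*$. Define
$$B_k=\sup_{\text{all instances}}\frac{\|e_k\|}{\|e_0\|},\qquad E_k(\delta)=\sup_{L\|e_0\|\le\delta m}\frac{\|e_k\|}{\|e_0\|}.$$
The **global factor** and the **order** of a law are
$$\gamma=\limsup_{k\to\infty}B_k^{1/k},\qquad\rho=\sup_{\delta>0}\ \limsup_{k\to\infty}\Big(\max\Big\{1,\ln\frac1{E_k(\delta)}\Big\}\Big)^{1/k}.$$
The law is **stable** if $\gamma\le1$. Our problem is to find how large $\rho$ can be for a given $\gamma$.

**Remark 1.** DOBOC and DOBOC-$K$ with $0<\eta<2/a$ are regular. So are Network Newton, momentum methods with bounded preset gains, and Newton steps damped by a preset continuous function of the gradient norm. Line searches are generally not regular, because they compare quantities that vanish together at $x_*$.

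## III. GLOBALLY CONVERGENT DISTRIBUTED ALGORITHMS

Both algorithms in this section use $\eta=1/a$. They evaluate each local gradient and Hessian at most once per iteration and transmit no matrices.

### A. Algorithm Development

A long step of (4) squares a small error but can amplify a large one. We therefore precede it by a fixed number of steps that make the gradient small. For these we use the methods OGM [12] and OGM-G [13]. The idea of running an accelerated method and then OGM-G appears in [14].

To make the number of steps independent of the network, we precondition by
$$V=\Pi_J(MI+Q),\qquad J=\lceil3a/M\rceil.$$
A *phase* of length $\ell$ starts from $y_0=v_0$ equal to the current iterate. It produces the next iterates $y_1,\dots,y_\ell$ by
$$v_{t+1}=y_t-V\nabla F(y_t),\qquad y_{t+1}=v_{t+1}+\omega_t(v_{t+1}-v_t)+\omega_t'(v_{t+1}-y_t).\tag{6}$$
For $\ell\ge1$, let $\theta_0=1$, let $\theta_t=\frac12\big(1+\sqrt{1+4\theta_{t-1}^2}\big)$ for $0<t<\ell$, and let $\theta_\ell=\frac12\big(1+\sqrt{1+8\theta_{\ell-1}^2}\big)$. With $\tilde\theta_t=\theta_{\ell-t}$, the two sets of coefficients are
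$$\omega_t=\frac{\theta_t-1}{\theta_{t+1}},\qquad\omega_t'=\frac{\theta_t}{\theta_{t+1}},\tag{7}$$
$$\omega_t=\frac{(\tilde\theta_t-1)(2\tilde\theta_{t+1}-1)}{\tilde\theta_t(2\tilde\theta_t-1)},\qquad\omega_t'=\frac{2\tilde\theta_{t+1}-1}{2\tilde\theta_t-1}.\tag{8}$$

> **Algorithm 1: DOBOC-P, with period $N=2\ell+1$.**
>
> Choose $x_0$ and an integer $\ell\ge0$. Set $b=9a/m$ and $\bar K=\lceil(a/m)\ln(4b)\rceil$. For $s=0,1,\dots$:
> 1. The agents run a phase of length $\ell$ with coefficients (7).
> 2. They run a phase of length $\ell$ with coefficients (8).
> 3. They take one step (4) of depth $2^s\bar K$.

For $\ell=0$, this is DOBOC with doubling depths.

### B. A Saturated Variant of DOBOC

In the second algorithm, each agent limits how far its DOBOC step departs from its gradient step. Summable tolerances are a familiar safeguard; see, for example, [15]. Here the tolerance is set from the initial gradients and travels as one extra scalar in the messages.

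> **Algorithm 2: DOBOC-S.**
>
> Choose $x_0$ and depths $K_k\ge k+1$. Set $\bar q=1-m/(2a)$ and $r_0^i=\eta\|(\nabla F(x_0))^i\|$. For $k=0,1,\dots$:
> 1. The agents compute $g=\eta\nabla F(x_k)$ and $\xi=\Pi_{K_k}(\nabla^2F(x_k))\nabla F(x_k)-g$.
> 2. Agent $i$ projects $\xi^i$ onto the ball of radius $r_k^i$ about $0$, obtaining $\bar\xi^i$.
> 3. Agent $i$ sets $x_{k+1}^i=x_k^i-g^i-\bar\xi^i$ and $r_{k+1}^i=\bar q\max_{j\in\mathcal N_i\cup\{i\}}r_k^j$.

This law has the form (5) with bounded gains. The gains involve the ratios $r_k^i/\|\xi^i\|$, so they are discontinuous where the gradients vanish.

## IV. CONVERGENCE ANALYSIS

We first analyze DOBOC and its two variants. We then prove the lower bound for all regular laws and combine the results.

### A. DOBOC and Its Variants

For $x=x_*+e$, put
$$H=\nabla^2F(x),\qquad\bar H=\int_0^1\nabla^2F(x_*+te)\,dt,\qquad\Delta(x)=\|H-\bar H\|/m.$$
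Then $\nabla F(x)=\bar He$, the matrix $H-\bar H$ is block diagonal, and $\Delta$ is continuous with $\Delta(x_*)=0$.

The continuous function $t\mapsto\|H-\nabla^2F(x_*+te)\|$ is at most $M-m$ and vanishes at $t=1$. Hence $\Delta(x)<\kappa-1$. Under Assumption 2 we also have $\Delta(x)\le L\|e\|_{\max}/(2m)$.

**Lemma 1.** *Let Assumption 1 hold, let $0<\eta<2/a$, and put $q=\max\{1-\eta m,\eta a-1\}<1$. The error $e_+$ after a step (4) of depth $K$ from $x$ satisfies*
$$\|e_+\|\le\big[q^K+(1+q^K)\Delta(x)\big]\|e\|.\tag{9}$$
*If $\eta=1/a$, then $q=1-m/a$ and*
$$\|e_+\|\le\big[q^K+\Delta(x)\big]\|e\|.\tag{10}$$
*In this case (10) also holds in $\|\cdot\|_{\max}$, and $\|e-\eta\nabla F(x)\|_{\max}\le q\|e\|_{\max}$.*

*Proof.* We have $e_+=(I-\eta H)^Ke+\Pi_K(H)(H-\bar H)e$, so (9) follows from (3).

Let $\eta=1/a$. The $i$th diagonal block of $I-\eta H$ is positive semidefinite, with norm at most $q-\eta(1-w_{ii})/\lambda$. The norms of the other blocks in that row sum to $\eta(1-w_{ii})/\lambda$. Thus $I-\eta H$ has norm at most $q$ in both induced norms, and the same holds for $I-\eta\bar H$. It follows that $\Pi_K(H)$ has norm at most $\eta/(1-q)=1/m$ in both. ∎

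All our counterexamples have the following form. A **profile** is a $C^1$ function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(0)=0$, $0\le\varphi'\le M-m$, and $\varphi'$ Lipschitz. It defines the identical objectives
$$f_i(y)=\sum_{l=1}^p\Big(\frac m2y_l^2+\int_0^{y_l}\varphi\Big).$$
These satisfy both assumptions with $L=\operatorname{Lip}\varphi'$, and $x_*=0$. With $H^\circ=mI+Q$,
$$\nabla F(x)=H^\circ x+\varphi(x),\qquad\nabla^2F(x)=H^\circ+\operatorname{diag}\varphi'(x).\tag{11}$$

The threshold $\kappa=2$ is folklore for the undamped Newton method. The gradual start of DOBOC does not move it.

**Theorem 1.** *Let $0<\eta<2/a$ and $K_k\ge k+1$. If $\kappa\le2$, then under Assumption 1 the iteration (4) converges Q-superlinearly to $x_*$ from every $x_0$. If $\kappa>2$, there is an instance on which it does not converge.*

*Proof.* Let $\kappa\le2$. The factor in (9) is at most $1+2q^{k+1}$, so the iterates stay in a compact set. There $\Delta\le\Delta_0$ for some $\Delta_0<1$, so the factor is eventually at most $(1+\Delta_0)/2$. Hence $x_k\to x_*$, and the factor then tends to zero.

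Let $\kappa>2$. Choose $t_0$ with $1/(\kappa-1)<t_0<1$, and an odd profile equal to $m$ on $[t_0,\infty)$. Put $c=1-\eta m\in(0,1)$. If $x_k=y_k\mathbf1$ with $|y_k|\ge t_0$, then (11) and $Q\mathbf1=0$ give $x_{k+1}=y_{k+1}\mathbf1$, where
$$y_{k+1}=c^{K_k}(y_k+\operatorname{sgn}y_k)-\operatorname{sgn}y_k.$$
Take $k_0$ with $2c^{k_0}\le1-t_0$, and start at $y_0=2c^{-(K_0+\dots+K_{k_0-1})}-1$. Then $y_k$ decreases to $y_{k_0}=1$. For $k\ge k_0$, the condition $|y_k|\in[t_0,1]$ implies
$$|y_{k+1}|=1-c^{K_k}(1+|y_k|)\in[t_0,1],$$
and the sign alternates. ∎

The analysis of DOBOC-P uses two published bounds.

**Proposition 1** ([12], [13]). *Let $\tilde F$ be convex with 1-Lipschitz gradient and a minimizer $y_*$. Run (6) on $\tilde F$ with $V=I$ and $\ell\ge1$. With coefficients (7),*
$$\tilde F(y_\ell)-\tilde F(y_*)\le\|y_0-y_*\|^2/(\ell+1)^2.$$
*With coefficients (8),*
$$\|\nabla\tilde F(y_\ell)\|^2\le4\big(\tilde F(y_0)-\tilde F(y_*)\big)/(\ell+1)^2.$$

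**Theorem 2.** *DOBOC-P is regular. Put $\mu=9\kappa/(N+1)^2$. Under Assumption 1,*
$$\|e_{sN}\|\le\sqrt{a/M}\,\mu^s\|e_0\|.\tag{12}$$
*If Assumption 2 also holds and $L\|e_{sN}\|\le m/(2b^2)$, then*
$$\|e_{(s+j)N}\|\le2^{1-2^j}\|e_{sN}\|\qquad(j\ge0).\tag{13}$$
*Consequently $\gamma^N\le\mu$ and $\rho\ge2^{1/N}$. For $N=1$, we also have $\gamma\le\kappa-1$.*

*Proof.* The gains within the phases are finitely many constant matrices. The remaining gains are polynomials in the Hessian, of norm at most $1/m$. So the law is regular.

Let $S=MI+Q$. Since $0\preceq(I-\eta S)^J\preceq\exp(-3)I$, we have $\frac89S^{-1}\preceq V\preceq S^{-1}$. Also $I/a\preceq V\preceq I/M$. By (3) and $mI+Q\succeq S/\kappa$,
$$\frac8{9\kappa}V^{-1}\preceq\nabla^2F\preceq V^{-1}.\tag{14}$$
Put $|x|=\|V^{-1/2}x\|$, so that $\sqrt M\|x\|\le|x|\le\sqrt a\|x\|$.

Let $e$ be the error at the start of a period. Let $\hat e$ and $g$ be the error and the gradient after the two phases. Applying Proposition 1 to $\tilde F(y)=F(V^{1/2}y)$ gives
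$$\|V^{1/2}g\|\le\frac{2|e|}{(\ell+1)^2}=\frac{8|e|}{(N+1)^2}.$$
For $\ell=0$, this follows directly from (14).

With $H$ and $\bar H$ taken at $x_*+\hat e$, we have $\hat e=\bar H^{-1}g$. The error at the end of the period is $e_+=(\bar H^{-1}-\Pi_K(H))g$. By (14), both $\bar H^{-1}$ and $\Pi_K(H)$ lie between $0$ and $\frac{9\kappa}8V$. Their difference therefore lies between $\pm\frac{9\kappa}8V$. This gives $|\hat e|\le\mu|e|$ and $|e_+|\le\mu|e|$, which proves (12).

In particular $\|\hat e\|\le b\|e\|$. Since $bq^{2^s\bar K}\le4^{-2^s}$, inequality (10) yields
$$\|e_{(s+1)N}\|\le\Big(4^{-2^s}+\frac{b^2L}{2m}\|e_{sN}\|\Big)\|e_{sN}\|.$$
If (13) holds for $j$, the factor in period $s+j$ is at most $4^{-2^j}+\frac12 2^{-2^j}\le2^{-2^j}$. Thus (13) follows by induction. Taking $s=0$ gives $\rho\ge2^{1/N}$.

Within a period, the error grows by at most a constant depending on $\ell$ and $a/M$. Hence (12) gives $\gamma^N\le\mu$. For $N=1$, (10) gives $B_k\le\prod_{j<k}(\kappa-1+q^{2^j\bar K})$, so $\gamma\le\kappa-1$. ∎

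**Theorem 3.** *Under Assumption 1, for every $\kappa$ and $x_0$, DOBOC-S satisfies*
$$\|e_k\|_{\max}\le(1+4a/m)\,\bar q^{\,k}\|e_0\|_{\max}.\tag{15}$$
*After finitely many iterations its update coincides with (4), and it converges Q-superlinearly. For $K_k=2^k$, it has $\gamma<1$ and $\rho\ge2$.*

*Proof.* We may assume $e_0\ne0$. Let $r=\max_ir_0^i$. Lemma 1 gives $(1-q)\|e_0\|_{\max}\le r\le2\|e_0\|_{\max}$. Moreover $r_k^i\le r\bar q^k$, with equality once $k\ge n-1$. Therefore
$$\|e_{k+1}\|_{\max}\le q\|e_k\|_{\max}+r\bar q^k.$$
Since $\bar q-q=m/(2a)$, this proves (15).

By (15), $q^{K_k}+\Delta(x_k)\le q$ for all $k$ beyond some $k_1$. Each $x_{k+1}^i$ is a convex combination of the $i$th blocks of the gradient update and the update (4). For $k\ge k_1$, Lemma 1 thus gives
$$\|e_{k+1}\|_{\max}\le q\|e_k\|_{\max},\qquad\|\xi\|_{\max}\le2q\|e_k\|_{\max}.$$
Because $q<\bar q$, the saturation is inactive beyond some $k_2$. Then (10) gives Q-superlinear convergence.

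Now let $K_k=2^k$, consider the instances with $L\|e_0\|\le2m$, and put $\varepsilon_k=\|e_k\|_{\max}/\|e_0\|_{\max}$. Here $\Delta(x_k)\le\varepsilon_k$. By (15) and the lower bound on $r$, the indices $k_1,k_2$ can be chosen independently of the instance. For $k\ge k_2$, (10) gives
$$\varepsilon_{k+1}+q^{2^{k+1}}\le\big(\varepsilon_k+q^{2^k}\big)^2.$$
By (15), $\varepsilon_k+q^{2^k}\le\frac12$ at an index $k_3\ge k_2$ that is also independent of the instance. Hence $E_k(2)\le\sqrt n\,2^{-2^{k-k_3}}$ for $k\ge k_3$. ∎

### B. A Lower Bound for All Regular Laws

The following theorem is our main result.

**Theorem 4.** *Every regular law has $\rho\le2$. If $\rho>1$, then for every $\beta>0$,*
$$\frac12\ln\gamma\ \ge\ \beta\log_2\rho-\operatorname{arsinh}\frac{\cosh\beta}{\sqrt{\kappa-1}}.\tag{16}$$

As in [9], we make the observed Hessians uninformative. As in [11], we associate a polynomial with the algorithm. The new step is in Lemmas 4 and 5: each doubling of the local accuracy forces one more low-order coefficient of this polynomial to be negligible.

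Fix a regular law, $\delta>0$ and $k\ge1$. Constants in $O(\cdot)$ may depend on the law, on $\delta$ and on the fixed data, but not on $k$.

Let $P^\circ_{t,j}$ be the gains at the record whose entries all equal $(0,0,0,H^\circ)$. Consider the linear system
$$z_0=\mathbf1,\qquad z_{t+1}=z_t-\sum_{j\le t}P^\circ_{t,j}(H^\circ z_j+w_j)\quad(t<k).\tag{17}$$
Stack the states as $z=(z_0,\dots,z_k)\in\mathbb R^D$, where $D=(k+1)d$, and stack the inputs likewise. Then (17) reads $z=z^\circ+Tw$, where $T$ is strictly block lower triangular. For each profile $\varphi$, the equation
$$z=z^\circ+T\varphi(z)$$
therefore has a unique solution, denoted $z[\varphi]$.

The sums $\Sigma_t=\sum_{j\le t}\|z_j\|$ obey
$$\Sigma_{t+1}\le(2+Ga)\Sigma_t+G\sum_{j\le t}\|w_j\|,$$
and $\|\varphi(z_j)\|\le M\|z_j\|$. So there is $\Gamma\ge1$, with $\ln\Gamma=O(k)$, such that
$$\|T\|_\infty\le\Gamma,\qquad\|z[\varphi]\|_\infty\le\Gamma\quad\text{for every profile }\varphi.$$

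Call $\varphi$ **hidden** if $\varphi'$ vanishes at all $D$ entries of $z[\varphi]$. Let $\operatorname{out}(z)$ be the first entry of the last block of $z$.

**Lemma 2.** *If $\varphi$ is hidden, then $|\operatorname{out}(z[\varphi])|\le\sqrt d\,B_k$. If in addition $\operatorname{Lip}\varphi'\le\delta m/\sqrt d$, then $|\operatorname{out}(z[\varphi])|\le\sqrt d\,E_k(\delta)$.*

*Proof.* Run the law on the profile $\sigma\varphi(\cdot/\sigma)$ from $x_0=\sigma\mathbf1$. For every $\sigma>0$, this instance has $L\|e_0\|=\sqrt d\operatorname{Lip}\varphi'$.

Put $z=z[\varphi]$, and suppose that $x_j/\sigma\to z_j$ for $j\le t$ as $\sigma\to0$. Since $\varphi'(z_j)=0$, (11) shows that each entry of the record tends to $(0,0,0,H^\circ)$. By continuity, $P_{t,j}\to P^\circ_{t,j}$. Also $\nabla F(x_j)/\sigma\to H^\circ z_j+\varphi(z_j)$. Hence $x_{t+1}/\sigma\to z_{t+1}$.

By induction, $\|e_k\|/\|e_0\|\to\|z_k\|/\sqrt d$, and both claims follow. ∎

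Define
$$\pi(\zeta)=\sum_{j=0}^kc_j\zeta^j,\qquad c_j=\operatorname{out}(T^jz^\circ).$$

**Lemma 3.** *We have $\pi(-m)=1$, and $|\pi|\le\sqrt d\,B_k$ on $[0,M-m]$.*

*Proof.* Since $T^{k+1}=0$, the vector $z(\zeta)=\sum_{j\le k}\zeta^jT^jz^\circ$ is the solution of (17) with $w=\zeta z$. For $\zeta=-m$, that solution has $z_t=\mathbf1$ for all $t$, because $Q\mathbf1=0$.

Let $0<\zeta<M-m$. Take as nodes the entries of $z(\zeta)$ together with $0$. Between consecutive distinct nodes, let $\varphi'$ be a trapezoidal function that vanishes at both ends, has mean $\zeta$, and has height at most $M-m$. Let $\varphi'=0$ beyond the extreme nodes, and let $\varphi(0)=0$.

Then $\varphi(t)=\zeta t$ and $\varphi'(t)=0$ at every node $t$. Thus $z[\varphi]=z(\zeta)$ and $\varphi$ is hidden, so Lemma 2 applies. The endpoints follow by continuity. ∎

Next put
$$\nu=\frac1k\min\Big\{1,\ M-m,\ \frac{\delta m}{\sqrt d}\Big\},\qquad\Lambda=\frac{20D\Gamma^5}\nu.$$
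For $0\le j\le k$, let $\mathcal M_j$ be the set of hidden profiles with $\varphi'\le j\nu$ and $\operatorname{Lip}\varphi'\le j\nu$. These sets increase with $j$. They all contain the zero profile, whose trajectory is $z^\circ$.

**Lemma 4.** *Let $j<k$, $\varphi\in\mathcal M_j$, $z=z[\varphi]$ and $0<\epsilon\le1/\Lambda$. There is $\psi\in\mathcal M_{j+1}$ such that*
$$\|z[\psi]-z-\epsilon Tz\|_\infty\le\Lambda\epsilon^2.$$

*Proof.* We add slope $\epsilon$ to $\varphi$ except near the new iterates, which we locate by a fixed-point argument.

Let $R=2\Gamma^2\epsilon$, and let $\mathcal C$ be the cube $\{y\in\mathbb R^D:\|y-z\|_\infty\le R\}$. In this proof, $y_l$ and $z_l$ denote scalar entries. For $y\in\mathcal C$, put $\operatorname{dist}_y(t)=\min_l|t-y_l|$ and define
$$\psi_y(0)=0,\qquad\psi_y'=\min\{\varphi'+\epsilon,\ (j+1)\nu\operatorname{dist}_y\}.$$
Since $\epsilon\le\nu$, we have $0\le\psi_y'\le(j+1)\nu$. The function $\psi_y'$ is $(j+1)\nu$-Lipschitz and vanishes at every entry of $y$.

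Because $\varphi$ is hidden and $j\nu\le1$,
$$\varphi'\le j\nu\operatorname{dist}_z\le j\nu\operatorname{dist}_y+R.$$
It follows that
$$0\le\varphi'+\epsilon-\psi_y'\le\max\{0,\ 2R-\nu\operatorname{dist}_y\}.$$
The right side is bounded by a sum of $D$ triangular functions, each with integral $4R^2/\nu$. Therefore
$$|\psi_y(t)-\varphi(t)-\epsilon t|\le4DR^2/\nu\qquad(t\in\mathbb R).$$
Also $|\varphi(y_l)-\varphi(z_l)|\le R^2/2$, since $\varphi'(z_l)=0$, and $\epsilon|y_l-z_l|\le R^2/2$. Adding these bounds gives
$$\|\psi_y(y)-\varphi(z)-\epsilon z\|_\infty\le5DR^2/\nu.$$

The continuous map $\Phi(y)=z^\circ+T\psi_y(y)$ thus satisfies
$$\|\Phi(y)-z-\epsilon Tz\|_\infty\le5D\Gamma R^2/\nu=\Lambda\epsilon^2.\tag{18}$$
In particular $\|\Phi(y)-z\|_\infty\le\epsilon\Gamma^2+\epsilon\le R$, so $\Phi$ maps $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point $y$. Then $y=z[\psi_y]$, so $\psi=\psi_y$ is hidden and belongs to $\mathcal M_{j+1}$. Inequality (18) is the claim. ∎

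The next proof optimizes a difference quotient, as in Landau's inequality between derivatives.

**Lemma 5.** *For $0\le j\le k$,*
$$|c_j|\le8\Lambda\Gamma^{k+1}E_k(\delta)^{2^{-j}}.$$

*Proof.* Let
$$U_j=\Gamma^{-j-1}\sup_{\varphi\in\mathcal M_{k-j}}\big|\operatorname{out}(T^jz[\varphi])\big|.$$
Then $U_j\le1$. By Lemma 2, $U_0\le\sqrt d\,E_k(\delta)\le8\Lambda E_k(\delta)$.

Let $j<k$ and $\varphi\in\mathcal M_{k-j-1}$, and take $\psi$ from Lemma 4. Both profiles lie in $\mathcal M_{k-j}$. Applying the linear functional $\operatorname{out}(T^j\,\cdot\,)$ to the vector in that lemma gives
$$\epsilon\big|\operatorname{out}(T^{j+1}z[\varphi])\big|\le2\Gamma^{j+1}U_j+\Gamma^j\Lambda\epsilon^2.$$
Hence $U_{j+1}\le2U_j/\epsilon+\Lambda\epsilon$ for $0<\epsilon\le1/\Lambda$. This also holds for larger $\epsilon$, because $U_{j+1}\le1$.

Minimizing over $\epsilon$ gives $U_{j+1}\le(8\Lambda U_j)^{1/2}$. By induction, $U_j\le8\Lambda E_k(\delta)^{2^{-j}}$. Finally, the zero profile shows that $|c_j|\le\Gamma^{j+1}U_j$. ∎

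The last ingredient is a form of the classical growth estimate for incomplete polynomials [16], [17]. We include its short proof.

**Lemma 6.** *Let $\pi_1$ be a polynomial of degree at most $k$ that is divisible by $\zeta^s$. Let $\beta>0$ and $\alpha=\operatorname{arsinh}(\cosh\beta/\sqrt{\kappa-1})$. Then*
$$\max_{[0,M-m]}|\pi_1|\ \ge\ |\pi_1(-m)|\exp(2\beta s-2\alpha k).$$

*Proof.* Put $v=\tanh\alpha$ and $u=v\tanh\beta$. For complex $w$, define
$$\zeta(w)=(M-m)\frac{u^2-w^2}{1-w^2},\qquad\Psi(w)=\pi_1(\zeta(w))\Big(\frac{1-w}{1+w}\Big)^k\Big(\frac{w+u}{w-u}\Big)^s.$$
The singularities of $\Psi$ at $1$, $u$ and $\infty$ are removable, so $\Psi$ is bounded and analytic in the right half-plane. On the imaginary axis, the last two factors have modulus one and $\zeta(w)\in[0,M-m]$. By the maximum modulus principle, $|\Psi(v)|\le\max_{[0,M-m]}|\pi_1|$. It remains to note that
$$\zeta(v)=-(M-m)\frac{\sinh^2\alpha}{\cosh^2\beta}=-m,\qquad\frac{1-v}{1+v}=\exp(-2\alpha),\qquad\frac{v+u}{v-u}=\exp(2\beta).\qquad∎$$

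*Proof of Theorem 4.* Suppose $\rho>1$, and choose $0<\tau<\tau'<\log_2\rho$. There is $\delta>0$ such that $E_k(\delta)\le\exp(-2^{\tau'k})$ for infinitely many $k$.

For such $k$, write $\pi=\pi_0+\pi_1$, where $\pi_0$ contains the terms of degree less than $\tau k$. By Lemma 5,
$$\max_{|\zeta|\le M}|\pi_0(\zeta)|\le\varepsilon_k:=\exp\big(O(k^2)-2^{(\tau'-\tau)k}\big).$$
This tends to zero faster than any exponential.

If $\rho>2$, we can take $\tau>1$. Then $\pi=\pi_0$, which contradicts $\pi(-m)=1$. Hence $\rho\le2$.

Now apply Lemma 6 to $\pi_1$ with $s=\lceil\tau k\rceil$. Together with Lemma 3, it gives
$$\sqrt d\,B_k+\varepsilon_k\ \ge\ (1-\varepsilon_k)\exp\big(2k(\beta\tau-\alpha)\big)$$
for infinitely many $k$. Therefore $\frac12\ln\gamma\ge\beta\tau-\alpha$. Letting $\tau$ increase to $\log_2\rho$ proves (16). ∎

### C. The Best Attainable Order

**Theorem 5.** *The following hold for every network, every $\lambda>0$ and every $p\ge1$.*

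1. *The smallest global factor of a regular law of order 2 is exactly $\kappa-1$.*
2. *If $N$ is odd and $N^2<\kappa-1$, then, over regular laws with $\rho\ge2^{1/N}$,*
$$\frac{\kappa-1}{8N^2}\ \le\ \inf\gamma^N\ \le\ \frac{9\kappa}{N^2}.$$
3. *Let $\rho_*$ be the supremum of the orders of stable regular laws. Then $\rho_*=2$ if and only if $\kappa\le2$, and*
$$\frac1{3\sqrt\kappa+1}\ \le\ \log_2\rho_*\ \le\ \frac{1.51}{\sqrt{\kappa-1}}.$$

*In each part, the achievability statement is realized by DOBOC-P.*

*Proof.* Let $\alpha$ be as in Lemma 6. As $\beta\to\infty$,
$$\alpha=\beta-\tfrac12\ln(\kappa-1)+o(1).\tag{19}$$
For $\rho=2$, (16) therefore gives $\gamma\ge\kappa-1$. Theorem 2 with $N=1$ attains this value, which proves part 1.

For part 2, choose $\cosh\beta=\sqrt{\kappa-1}/N$. Then $\beta\ge\ln\cosh\beta$ and $\alpha\le1/N$, so (16) gives
$$N\ln\gamma\ge\ln\frac{\kappa-1}{N^2}-2.$$
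Since $\exp(2)<8$, this is the lower bound. The upper bound is Theorem 2.

For part 3, a stable regular law has $\log_2\rho\le\alpha/\beta$ for every $\beta>0$. If $\kappa>2$, then (19) gives $\rho_*<2$. If $\kappa\le2$, part 1 gives $\rho_*=2$. Taking $\beta=1.2$ and using $\operatorname{arsinh}t\le t$ gives the upper bound, because $\cosh(1.2)/1.2<1.51$.

For the lower bound, take the least odd $N$ with $N+1>3\sqrt\kappa$. Then $N\le3\sqrt\kappa+1$, and Theorem 2 gives $\gamma<1$ and $\rho\ge2^{1/N}$. ∎

**Remark 2.** Lemmas 3 and 5 rule out $E_k(\delta)=0$. Part 3 thus shows that, as $\epsilon\to0$, a stable regular law needs $\Omega(\sqrt\kappa\log\log(1/\epsilon))$ iterations to reach $E_k(\delta)\le\epsilon$, however small the fixed $\delta$ is. DOBOC-P with $N$ close to $6\sqrt\kappa$ matches this count. It also has the accelerated global factor $1-\Omega(1/\sqrt\kappa)$.

**Remark 3.** Suppose the gains depend only on $k$ and on the Hessians, as in DOBOC and Network Newton. Replacing $F$ by $\sigma^2F(\cdot/\sigma)$ and $x_0$ by $\sigma x_0$ then rescales the iterates exactly. For such laws, $B_k$ and $E_k(\delta)$ do not change when $L>0$ is fixed. Theorem 4 therefore holds for them even if $L$ is known.

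**Remark 4.** Theorem 4 concerns guarantees that are uniform over instances, and its hard instances depend on $k$. This uniformity is needed. If Algorithm 2 is started with $r_0^i=1$ and $K_k=2^k$, it becomes regular, and the proof of Theorem 3 still gives R-quadratic convergence on each instance. The constants then depend on the unit in which $x$ is measured.

## V. CONCLUSION

The convergence hypothesis behind the superlinear rate of DOBOC holds for all problems exactly when $\kappa\le2$. Beyond this threshold, a law with bounded continuous gains can be globally stable and superlinear, but it cannot have order 2. Its best order is $1+\Theta(1/\sqrt\kappa)$, which DOBOC-P attains. A local saturation with discontinuous gain restores order 2 while keeping global linear convergence.

As in [1], these results concern the penalized problem and count iterations. Measured in communication rounds, the local bounds for both algorithms are linear. We have not determined the leading constant in $\log_2\rho_*\asymp1/\sqrt\kappa$; our bounds place it between $1/3$ and $1.51$.

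## REFERENCES

[1] Y. Xu, Z. Guo, K. Lu, and H. Zhang, "Distributed optimization algorithm with superlinear convergence rate," arXiv:2409.12392, 2024.

[2] A. Mokhtari, Q. Ling, and A. Ribeiro, "Network Newton distributed optimization methods," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] J. Zhang, Q. Ling, and A. M.-C. So, "A Newton tracking algorithm with exact linear convergence for decentralized consensus optimization," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 7, 2021.

[4] J. Zhang, K. You, and T. Başar, "Distributed adaptive Newton methods with global superlinear convergence," *Automatica*, vol. 138, 2022.

[5] D. Jakovetić, N. Krejić, and G. Malaspina, "Distributed inexact Newton method with adaptive step sizes," arXiv:2305.13985.

[6] W. Hu, P. Xie, Y.-X. Yuan, and L. Zhang, "Distributed gradient-regularized Newton method: Scheduled consensus and $O(\varepsilon^{-1})$ global iteration complexity," arXiv:2605.19396, 2026.

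[7] H. Wang, Y. Xu, Z. Guo, and H. Zhang, "Superlinear optimization algorithms," arXiv:2403.11115, 2024.

[8] Q. Li, Y.-H. Ni, and H. Zhang, "Optimal-control-enabled Hessian-free optimization," arXiv:2612.44138.

[9] Y. Arjevani and O. Shamir, "Oracle complexity of second-order methods for finite-sum problems," in *Proc. ICML*, 2017.

[10] Y. Arjevani, O. Shamir, and R. Shiff, "Oracle complexity of second-order methods for smooth convex optimization," *Math. Program.*, vol. 178, 2019.

[11] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," in *Proc. ICML*, 2016.

[12] D. Kim and J. A. Fessler, "Optimized first-order methods for smooth convex minimization," *Math. Program.*, vol. 159, 2016.

[13] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, vol. 188, 2021.

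[14] Y. Nesterov, A. Gasnikov, S. Guminov, and P. Dvurechensky, "Primal–dual accelerated gradient methods with small-dimensional relaxation oracle," *Optim. Methods Softw.*, vol. 36, 2021.

[15] J. Zhang, B. O'Donoghue, and S. Boyd, "Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations," *SIAM J. Optim.*, vol. 30, 2020.

[16] J. H. B. Kemperman and G. G. Lorentz, "Bounds for polynomials with applications," *Indag. Math.*, 1979.

[17] E. B. Saff and R. S. Varga, "The sharpness of Lorentz's theorem on incomplete polynomials," *Trans. Amer. Math. Soc.*, vol. 249, 1979.
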